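# Two signatures of criticality share one range of scales: avalanche sizes and temporal correlations in weakly driven, densely connected networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Power-law avalanches and long-range temporal correlations (LRTCs) are both taken as evidence of neuronal criticality, yet simulations of a driven critical network have displayed each without the other. We prove a law which accounts for this. It holds for large, stationary, fully connected excitatory networks at or slightly below criticality, with arbitrary weights and inputs of comparable magnitudes. Avalanches are separated by silences longer than a bin width, which may vary over a range that includes the mean inter-spike interval. Three parameters matter: the drive $\theta$, the proximity to criticality $L$, and the inverse bin width $K$ (taken to be at least 1). For $\theta<3$ we determine the detrended fluctuation function of the inter-avalanche intervals at every box size, up to constant factors. For $\theta<1$ the Hurst exponent is $H=(3+\theta)/4$ on scales from $1$ to $K^2$. Avalanche sizes then have exponent $\tau=(3-\theta)/2$ on scales from $K^2$ to $L^2$, up to a logarithmic correction at the lower end. Hence $2H+\tau=3$, and on a logarithmic axis any range gained by one signature is lost by the other. For the critical network of $N$ neurons with input $1/N$ and the usual bin, we confirm the suggestion of Hartley et al. that the correlations extend without bound: $H=1$ between box sizes of order $\log N$ and $N$.

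## Introduction

The hypothesis that the brain operates near a critical state rests largely on two observations. Cascades of firing have approximately power-law sizes [1], and neuronal signals have correlations which decay slowly in time [2]. Such LRTCs have also been found in the intervals between bursts of activity in preterm infants [3]. The two signatures emerge together in some models [4], and their exponents are correlated in human recordings [5]. It is therefore tempting to treat them as interchangeable.

Hartley, Taylor, Kiss, Farmer and Berthouze [6] found otherwise. They simulated a critical excitatory network under constant input and approached the critical point in two ways. Lowering the input produced scale-free avalanche sizes but removed the correlations between inter-avalanche intervals (IAIs). Enlarging the network lengthened the correlations but did not produce scale-free sizes. They suggested that the correlations might become infinitely long in the limit. They left open the distribution of binned avalanche sizes and the origin of the two crossovers in their detrended fluctuation analysis (DFA).

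Parts of the picture have precedents in the physics literature. The exponent $(3-\theta)/2$ is known for unbinned excursions of a driven branching diffusion [7,8], and Das and Levina [9] studied input delivered during avalanches that are kept separate. Notarmuzi et al. [10] found, by simulation and a scaling argument, that binned avalanches of a critical Hawkes process cross over from exponent $2$ to $3/2$ at the inverse square of the bin width. Pausch [11] derived spike statistics for a branching process with immigration, and Kanazawa and Sornette [12] obtained a drive-dependent power law for the intensity of a Hawkes process. Kaulakys et al. [13] argued from scaling that the reciprocal of a Bessel process has a power-law spectrum. Their formula, at dimension $1+\theta$, corresponds to our value of $H$. To our knowledge there is no earlier proof of LRTCs in the IAIs of a network, nor a result linking their range to that of the size law.

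We consider three questions:

1. Do the IAIs have genuine LRTCs, and what fixes the exponent and the crossovers?
2. How are these correlations related to the distribution of avalanche size?
3. If neither signature alone measures proximity to criticality, what does?

We answer them for a class of heterogeneous networks containing that of [6]. All estimates concern the finite network and are uniform as the input tends to zero. The proofs, given in the appendices, use the classical devices of Lyapunov functions [14], perturbed test functions [15] and martingale approximation [16].

## The model

We use the model of [6,17] with unequal weights and inputs. The state is $x\in\{0,1\}^N$. An active neuron ($x_i=1$) becomes quiescent at rate 1. A quiescent neuron spikes, and becomes active, at rate $f(I_i)$, where
$$I_i=(Wx)_i+h_i,\qquad W=(w_{ij}/N).$$
For a fixed $\kappa\ge1$ we assume:

1. $1/\kappa\le w_{ij}\le\kappa$ for all $i,j$, and the Perron eigenvalue $\rho$ of $W$ is at most 1.
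2. $0<h_i\le\kappa h_j$ for all $i,j$.
3. $f$ is nondecreasing and 1-Lipschitz, with $f(0)=0$ and $f(I)\ge I-\kappa I^2$.

No symmetry is required. The linear activation function of [6] is allowed, as is its saturating one, which in our time unit is $2\tanh(I/2)$.

Let $u$ and $v$ be the right and left Perron vectors of $W$, normalised by $\sum u_iv_i=\sum u_iv_i^2=1$. Define the *drive* and the *proximity to criticality* by
$$\theta=\sum_i v_ih_i,\qquad L=\min\Big\{\sqrt N,\ \frac1{1-\rho}\Big\}.$$
The critical network of [6] has $w_{ij}=1$ and $h_i=h$, so that $\theta=Nh$ and $L=\sqrt N$.

### Avalanches and fluctuation analysis

Fix a bin width $\delta$. Every inter-spike interval longer than $\delta$ is an IAI, and the spikes between consecutive IAIs form an avalanche. Let $Y_1,Y_2,\dots$ be the stationary sequence of IAIs and $S$ the number of spikes in an avalanche. We write $\mathbb P,\mathbb E$ for their law, which gives the frequencies seen in a long recording. The DFA fluctuation function [18] is
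$$F(n)^2=\mathbb E\,\min_{a,b}\frac1n\sum_{j=1}^n\big(Y_1+\dots+Y_j-a-bj\big)^2,\qquad n\ge3.$$
The Hurst exponent on a range of box sizes $n$ is the exponent of growth of $F$ there.

**Standing assumptions.** We fix $\Theta<3$ and $\beta\ge3$, and assume
$$0<\theta\le\Theta,\qquad \frac1{\beta L}\le\delta\le\frac\beta\theta,\qquad L\ge L_0(\kappa,\beta,\Theta). \tag{1}$$
We put $K=\max(1,1/\delta)$. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\kappa,\beta,\Theta$ unless stated otherwise.

### The firing rate and the distribution of the IAIs

**Proposition 1.** *The mean firing rate of the network satisfies $R\asymp\theta L$, with constants independent of $\beta$. Moreover $\mathbb ES\asymp(L/K)^{1+\theta}$, and*
$$\mathbb P(Y_1>t)\asymp(t/\delta)^{-1-\theta}\qquad\text{whenever }\delta\le t\le1.$$

In particular the *usual bin* $\delta=1/R$ satisfies (1) for a suitable $\beta$, and gives
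$$K\asymp\max(1,\theta L). \tag{2}$$

### Long-range temporal correlations

**Theorem 2.** *Under the standing assumptions, for every $n\ge3$,*
$$F(n)^2\asymp\frac{n}{\theta^2K^{1+\theta}}\Big[\Sigma+\min(n,K^2)^{(1+\theta)/2}\Big],\qquad \Sigma=\sum_{1\le k\le K}k^{\theta-2}.$$

There are thus three regions. At the smallest box sizes a white-noise term dominates. This region is bounded for fixed $\theta<1$, and ends at $n\asymp\log 2K$ for $\theta=1$. The Hurst exponent is then $(3+\theta)/4$ until $n\asymp K^2$, after which it is $1/2$.

The idea is as follows. Counted in spikes, the activity moves diffusively, and IAIs occur mainly when at most about $K$ neurons are active. A fraction $(\sqrt n/K)^{1+\theta}$ of the boxes begin with at most about $\sqrt n$ active neurons. In these boxes the elapsed time fluctuates by $\sqrt n/\theta$. The proof shows that they account for the second term.

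### Distribution of avalanche size

**Theorem 3.** *Under the standing assumptions the following hold for integers $s\ge1$.*

*(a) For all $s$,*
$$\mathbb P(S\ge s)\le\frac Cs\min\Big\{\frac{\sqrt s}K+\log 2s,\ \frac LK\Big\}^{1+\theta}.$$

*(b) If $s\le cK^2$ and $K\log 2s\le cL$, then $\mathbb P(S\ge s)\ge c/s$.*

*(c) If $\theta\le\theta_0<1$ then, with all constants also allowed to depend on $\theta_0$,*
$$\mathbb P(S\ge s)\asymp K^{-2}\big(s/K^2\big)^{-(1-\theta)/2}\qquad\text{for }CK^2\log^2(2K)\le s\le cL^2.$$

We say that sizes have exponent $\tau$ where their tail decays as $s^{1-\tau}$. Parts (a) and (b) show that the law in (c) cannot be extended substantially. Below $K^2$ the exponent is 2, up to logarithms. Above $L^2$ the tail is bounded by a curve of exponent 2.

### The relation between the two signatures

**Corollary 4.** *Take a sequence of networks and bins satisfying the assumptions with fixed $\kappa,\beta,\Theta$. Suppose that $L\to\infty$, $\theta\to\theta_*\in[0,1)$ and $\log K/\log L\to\xi\in[0,1)$. Put $H=(3+\theta_*)/4$ and $\tau=(3-\theta_*)/2$. Then for $0<y<1$,*
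$$\frac{\log\big(F(\lceil L^{2y}\rceil)/F(3)\big)}{\log L^2}\to H\min(y,\xi)+\tfrac12(y-\xi)_+,$$
$$\frac{-\log\mathbb P(S\ge L^{2y})}{\log L^2}\to\min(y,\xi)+(\tau-1)(y-\xi)_+.$$

*Proof.* Here $\Sigma\asymp1$. Take logarithms in Theorems 2 and 3, and use monotonicity of the tail at $y=\xi$. ∎

Both curves bend at the same point. The LRTCs occupy a fraction $\xi$ of the logarithmic range from $1$ to $L^2$, and the size law with exponent $\tau$ occupies the remaining fraction $1-\xi$. The first range is counted in avalanches and the second in spikes. The exponents satisfy
$$2H+\tau=3,$$
whatever the weights, inputs and activation function within our class.

## Discussion

Under our assumptions the three questions have the following answers.

1. The IAIs have Hurst exponent $(3+\theta)/4$ above a white-noise floor, up to a box size of order $K^2$.
2. For $\theta<1$, the size law with $\tau=3-2H$ begins, up to logarithms, where the correlations end.
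3. For $\theta<1$, the numbers of decades covered by the two signatures add up, to leading order, to $\log_{10}L^2$. This sum measures proximity to criticality. The input and the bin determine how it is divided.

### Increasing the system size

For the critical network of [6] with $h=1/N$ and the usual bin, Theorem 2 reads
$$F(n)^2\asymp\frac nN\big[\log N+\min(n,N)\big].$$
The crossovers are of order $\log N$ and $N$. Between them $H=1$, the value associated with $1/f$ noise. The mean slope reported in [6] for this region was 0.95.

Here $K\asymp L$, so the correlations use the whole range and the mean avalanche size stays bounded. The IAI tail corresponds to a density exponent of 3, compared with a fitted value of 2.71 at $N=800$.

### Lowering the input

By (2), $K^2\asymp\max(1,h^2N^3)$ in the same network. For $h=N^{-1-b}$ with $0<b<1/2$ both signatures are present. We have $H=3/4$ up to $N^{1-2b}$, and $\tau=3/2$ from about there up to $N$. At $h\asymp N^{-3/2}$ the range of the correlations is bounded and the size law takes over entirely. The two routes of [6] are therefore the two ends of one family.

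The simulations in [6] with $h=0.1/N$ and $h=0.01/N$ have $h^2N^3=8$ and $0.08$. They gave Hurst exponents 0.56 and 0.50, and size exponents 1.68 and 1.48. This is the pattern expected from a short and an absent range of correlations. The comparison is only qualitative, since our constants are unspecified.

### Scope of the results

The theorems concern long, fully sampled recordings and the binning rule of [6,17]. They do not cover sparse connectivity, inhibition or a fixed grid of bins. They concern waiting times, and make no claim about the oscillation amplitudes studied in [2,4,5]. The division of scales could be tested by reanalysing a single spike recording at several bin widths.

## Appendix 1: The stationary state

Let $X_t$ be the network process, $\mathcal L$ its generator and $\pi$ its stationary law. Put
$$A=\sum x_i,\quad Z=v\cdot x,\quad \bar Z=Z+\theta,\quad b_i=(1-x_i)f(I_i),\quad \lambda=\sum b_i,\quad Q=\sum v_i^2(b_i+x_i).$$
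The eigenvector equation and the normalisation give $\kappa^{-2}\le v_i\le\kappa^2$. Hence $Z\asymp A$ and $f(I_i)\asymp I_i\asymp\bar Z/N$, so that
$$\lambda\asymp(1-A/N)\bar Z,\qquad Q\asymp\lambda+A\asymp\bar Z.$$
A transition changes $Z$ and $\lambda$ by $O(1)$. Also $\mathcal LZ=\theta-D$, where $D=(1-\rho)Z+\sum v_i(I_i-b_i)$ satisfies
$$c\big((1-\rho)Z+Z^2/N\big)\le D\le C\bar Z(L+Z)/L^2. \tag{3}$$
In particular $D\ge cZ/L$ for $Z\ge L$. Taylor's formula then gives, for integers $p\ge2$,
$$\mathcal LZ^p\le-pZ^{p-1}D+C_p\bar Z(1+Z)^{p-2}\le-Z^{p-1}D+C_pL^{p-2}\bar Z\,\mathbf 1\{Z\le C_pL\}. \tag{4}$$
Choosing first an integer $p_0\ge2$ and then $k_0\ge2\kappa^2$ large enough, it also gives
$$\mathcal LZ^{-p_0}\ge-p_0\theta Z^{-p_0-1}+\tfrac12p_0(p_0+1)Q(Z+\kappa^2)^{-p_0-2}\ge cZ^{-p_0-1}\qquad(Z\ge k_0). \tag{5}$$

### Averaging over the heterogeneity

Let $B=W/\rho-\mathrm{Id}$. For any vector $g$,
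$$\mathcal L(g\cdot x)=g^TBx+O\big(|g|_\infty(\theta+D)\big). \tag{6}$$
Call $g$ *centred* if $g\cdot u=0$. The matrix $P_{ji}=v_iW_{ij}/(\rho v_j)$ is stochastic, has entries at least $c/N$, and has invariant law $(u_iv_i)$. Doeblin's bound, applied to $(g_i/v_i)$, shows that $|g^Te^{tB}|_\infty\le Ce^{-ct}|g|_\infty$ for centred $g$. We draw three consequences.

First, $Q=q\cdot x+O(\theta+D)$ with $q_j=v_j^2+\sum_iv_i^2W_{ij}/\rho$, and $q-2v$ is centred. Put $G=\int_0^\infty(q-2v)^Te^{tB}x\,dt$. Then $G=O(Z)$, its jumps are bounded, and $Q+\mathcal LG=2Z+O(\theta+D)$. For smooth $\phi$ let $\hat\phi=\phi(Z)+\frac12\phi''(Z)G$. Taylor's formula and the product rule give
$$\mathcal L\hat\phi=Z\phi''+(\theta-D)\phi'+O\big((\theta+D)(\phi_2+Z\phi_3)+\bar Z(\phi_3+Z\phi_4)\big), \tag{7}$$
where $\phi_j$ is the supremum of $|\phi^{(j)}|$ within distance $\kappa^2$ of $Z$.

Second, let $a=\sum u_i\asymp1$. The vector $g_*=W^T\mathbf 1/\rho-av$ is bounded and centred, and
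$$\lambda=aZ+g_*\cdot x+O(\theta+D). \tag{8}$$

Third, for bounded centred $g$ put $\Psi_g=\int_0^\infty(g^Te^{tB}x)^2dt$. Its square root is a seminorm bounded by $C|x|_1$. Applying (6) under the integral gives
$$\mathcal L\Psi_g=-(g\cdot x)^2+O\big(\bar Z(1+D)\big). \tag{9}$$

**Lemma 5.** *For integers $p\ge1$, $E_\pi Z^p\le C_p\theta L^p$. For $k\ge1$ and centred $g$ with $|g|_\infty\le1$,*
$$\pi(Z\le k)\le C(k/L)^\theta,\qquad E_\pi[\bar Z+(g\cdot x)^2;Z\le k]\le C\theta k(k/L)^\theta.$$
*After enlarging $k_0$, for $k_0\le k\le L$,*
$$\pi(Z\le k)\ge c(k/L)^\theta,\qquad E_\pi[\bar Z;Z\le k]\ge c\theta k(k/L)^\theta.$$

*Proof.* Let $m_p(\eta)=E_\pi[Z^pe^{-\eta Z}]$. For $0<\eta\le1$ we have $\mathcal Le^{-\eta Z}\ge e^{-\eta Z}(c\eta^2Z-\eta\theta)$. Stationarity gives $m_1\le C\theta m_0/\eta$. Since $m_1=-m_0'$, it follows that $m_0(\eta/2)\le Cm_0(\eta)$, and hence
$$E_\pi[\bar Z(1+\eta Z)^pe^{-\eta Z}]\le C_p\theta m_0(\eta)/\eta. \tag{10}$$
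Taking $\eta=1/L$ bounds $E_\pi[Z;Z\le L]$ by $C\theta L$. The identity $E_\pi D=\theta$ and (3) do the same for $E_\pi[Z;Z>L]$. The higher moments follow by averaging (4).

Now let $1/L\le\eta\le1$, so that $D\le C\bar Z(1+\eta Z)/L$. Average (7) with $\phi(z)=e^{-\eta z}$ and bound the errors by (10). This gives
$$\eta\,m_1(\eta)=\theta\,m_0(\eta)\big[1+O\big(\eta+1/(\eta L)\big)\big]. \tag{11}$$
The error has bounded integral against $d\eta/\eta$, and $m_0(1/L)\ge c$ by Jensen's inequality. Thus $m_0(\eta)\asymp(\eta L)^{-\theta}$.

By (9) and the product rule, for $0\le\eta\le1$,
$$\mathcal L(\Psi_ge^{-\eta Z})=e^{-\eta Z}\big[-(g\cdot x)^2+O\big(\bar Z(1+D)(1+\eta Z)^2\big)\big].$$
The upper bounds for $k\le L$ now follow from (10) with $\eta=1/k$. For $k>L$, use $\eta=0$ and the moment bounds.

For the lower bounds, note that for $p=0,1$,
$$m_p(\eta)\le E_\pi[Z^p;Z\le k]+e^{-\eta k/2}m_p(\eta/2).$$
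Take $\eta=M/k$, with $M$ large and then $k_0$ large. By (11), $m_1(\eta)\ge\theta m_0(\eta)/(2\eta)$, and for both values of $p$ the last term is at most $m_p(\eta)/2$. ∎

## Appendix 2: Periods of silence

From now on we replace $K$ by $\min\{L,\max(K,2k_0)\}$, which changes it by a bounded factor. Thus $2k_0\le K\le L$ and $\delta\wedge1\asymp1/K$.

Let $U$ be the time of the first spike, $m(x)=E_xU$, and $J$ the number of deactivations before $U$. Put $z=Z$ if $A\le3N/4$, and $z=\sqrt N$ otherwise.

**Lemma 6.** *For all $x$ and $t>0$,*
$$e^{-CZ(t\wedge1)-C\theta t}\le P_x(U>t)\le Ce^{-cz(t\wedge1)-c\theta t},$$
*and consequently $E_xU^2\le C\theta^{-2}(1+z)^{-2}$. If $A\le3N/4$, then $P_x(J\ge j)\le e^{-cj}$. For all $x$,*
$$P_x\big(U>\delta,\ A(X_\delta)\le N/2\big)\le Ce^{-cZ/K}. \tag{12}$$

*Proof.* If $\tilde X$ is the process with spikes suppressed, then
$$P_x(U>t)=E_x\exp\Big(-\int_0^t\lambda(\tilde X_r)\,dr\Big). \tag{13}$$
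Jensen's inequality gives the lower bound. If $A\le3N/4$, then $\lambda\ge c(A+\theta)$ along $\tilde X$, and the upper bound follows by factorising over the independent lifetimes.

If $A>3N/4$, divide the silence into three phases. The first lasts until $\sqrt N$ neurons are quiescent. It consists of at most $\lceil\sqrt N\rceil$ exponential times of rate at least $N/2$. The second lasts until $A\le3N/4$, and has $\lambda\ge c\sqrt N$. Each exceeds $t/3$ with probability at most $Ce^{-c\sqrt Nt}$. The previous case applies to the third phase.

When $A\le3N/4$, each transition is a spike with probability at least $c$. This bounds $J$. It also proves (12) for $A>3N/4$, since the event then requires $N/5$ successive deactivations below $3N/4$. For $A\le 3N/4$, (12) follows from the upper bound. ∎

Call an instant a *mark* if exactly $\delta$ has elapsed since the latest spike. Each IAI contains one mark. Let the marks be $t_1<t_2<\cdots$, and put
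$$\zeta_j=X_{t_j},\qquad U_j=Y_j-\delta,\qquad T_n=U_1+\dots+U_n.$$
Under $P_x$ we declare $t_1=0$, so that $U_1=U$ and $t_2$ is the first mark after the first spike.

Marks are stopping times, so $(\zeta_j)$ is a finite Markov chain. It can reach the all-quiescent state $\mathbf 0$ in one step from anywhere, and so has a single aperiodic recurrent class. Let $\nu$ be the rate of marks. Comparing long-run averages gives
$$\nu\,\mathbb E\int_{t_1}^{t_2}\Phi(X_t)\,dt=E_\pi\Phi,\qquad \nu\,\mathbb E\,\Phi(\zeta_1)=E_\pi\sum_ib_i(x)E_{x+e_i}[\Phi(X_\delta);U>\delta]. \tag{14}$$

Suppose that $\Phi\ge0$, and that $\Phi(y)\le\Phi^*(x)(1+|x-y|_1)^p$ whenever $A(x)\le N/2$ and $A(y)\le3N/4$. Then (14), Lemma 6 and the Cauchy–Schwarz inequality give
$$\nu\,\mathbb E\,\Phi(\zeta_1)\le C_pE_\pi[\bar Z\Phi^*e^{-cZ/K}]+C\theta L^{-10}\max\Phi. \tag{15}$$
The last term comes from $E_\pi[\bar Z;A>N/2]\le CN^{-11}E_\pi Z^{12}$. We evaluate the first term by applying Lemma 5 on dyadic ranges of $Z$. Write $\Gamma=\theta^{-2}K^{-1-\theta}$.

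**Lemma 7.** *We have $\nu\asymp\theta K^{1+\theta}L^{-\theta}$ and $\mathbb EU_1^2\le C\Gamma\Sigma$. For $2k_0\le k\le K$,*
$$\mathbb P(Z(\zeta_1)\le k)\ge c(k/K)^{1+\theta}.$$

*Proof.* Taking $\Phi=1$ in (15) gives the upper bound on $\nu$. A spike from a state with $Z\le k/2$ is followed, with probability at least $c$, by a mark with $Z\le k$. Lemma 5 therefore gives both lower bounds.

Finally take $\Phi(y)=E_yU^2$ and $\Phi^*=C\theta^{-2}(1+Z)^{-2}$. The resulting dyadic sum $\sum k^{\theta-1}e^{-ck/K}$ is at most $C\Sigma$. ∎

*Proof of Proposition 1.* Lemma 5 gives $R=E_\pi\lambda\asymp\theta L$. Also $\mathbb ES=R/\nu$, and $\mathbb P(Y_1>t)$ is the ratio of the mark rates for bin widths $t$ and $\delta$. Apply Lemma 7. ∎

Fix a smooth nondecreasing $\phi_0$ with $\phi_0(r)=r$ on $[0,1]$ which is constant on $[2,\infty)$.

**Lemma 8.** *(a) For all $x$, all $n$ and $1\le\ell\le K$, we have $E_xT_n\le C(\ell+n/\ell)/\theta$. In particular $\mu:=\mathbb EU_1\le C/(\theta K)$.*

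*(b) There is $C_1$ such that for every $M$ there is $c_M>0$ with the following property. If $2k_0\le\ell\le K$ and $Z(x)\le\ell$, then $P_x(T_{\lfloor C_1\ell^2\rfloor}\ge M\ell/\theta)\ge c_M$.*

*Proof.* (a) By (3) and Taylor's formula,
$$\mathcal L\big[\ell\phi_0(Z/\ell)\big]\ge\theta\,\mathbf 1\{Z\le\ell\}-C\ell^{-1}\lambda\,\mathbf 1\{Z\le2\ell+\kappa^2\}.$$
Each spike from $\{Z\le2\ell+\kappa^2\}$ begins an IAI with conditional probability at least $c$. The expected number of such spikes before $t_{n+1}$ is therefore at most $Cn$.

Dynkin's formula now bounds the expected time spent in $\{Z\le\ell\}$ before $t_{n+1}$ by $C(\ell+n/\ell)/\theta$. This covers every $U_j$ with $Z(\zeta_j)\le\ell$. Each of the others has conditional mean at most $C/(\theta\ell)$ by Lemma 6. For the bound on $\mu$, take $\ell=K$ and let $n\to\infty$.

(b) We use two moves at a level $r\ge k_0$. Each succeeds, with at most $Cr^2$ spikes, with probability at least $c$.

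*Descent from $Z\le2r$ to $Z\le r$.* Stop when $Z$ leaves $(r,4r)$. By (5), $Z^{-p_0}$ is a submartingale, so the lower exit has probability at least $c$. Also by (5), $E\int Z^{-p_0-1}dt\le Cr^{-p_0}$, so the expected number of spikes is at most $Cr^2$. Apply Markov's inequality.

*Staying below $8r$ for time $r/\theta$, starting from $Z\le r\le cL$.* Stop at time $r/\theta$ or on reaching $8r$. Since $Z-\theta t$ is a supermartingale, the latter has probability at most $1/4$. Before stopping, $\mathcal LZ^2\ge Q-2ZD\ge c\lambda$, so the expected number of spikes is again at most $Cr^2$.

Let $\epsilon$ be a small power of $1/2$, depending on $M$, and put $r=\epsilon\ell$. Suppose first that $r\ge k_0$. Then $K$ is large, so $\delta\le C/K$. Descend from $\ell$ to $r$ by successive halvings. Then perform $\epsilon^{-2}$ rounds, each consisting of one stay and three descents.

This has probability at least $c(\epsilon)$ and lasts at least $\ell/(\epsilon\theta)$. It uses at most $C\ell^2$ spikes, with $C$ independent of $\epsilon$, and this fixes $C_1$. At most $\delta$ per spike, hence $C\ell$ in total, is not counted in the $U_j$. The claim follows for small $\epsilon$.

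If $r<k_0$, then $\ell\le k_0/\epsilon$, and Lemma 6 gives $P_x(U_1\ge M\ell/\theta)\ge c_M$ directly. ∎

## Appendix 3: Proof of Theorem 2

Detrending removes the term $j\delta$, so we may compute $F(n)$ from $(T_j)_{j\le n}$. It is a seminorm of this random vector, bounded by $\max_j\|T_j\|_2$, and it vanishes on affine sequences with random coefficients. For partial sums of centred uncorrelated variables of unit variance, its square is $\gamma_n^2=(n^2-4)/(15n)\asymp n$.

### The upper bound for $n\le K^2$

Put $\ell=\sqrt n$, $\Phi=1/(a(Z+\ell))$ and $\mathcal E=m\mathbf 1\{Z>\ell\}-\Phi$. Write $Z_j=Z(\zeta_j)$ and decompose
$$U_j=U_j\mathbf 1\{Z_j\le\ell\}+\big(U_j-m(\zeta_j)\big)\mathbf 1\{Z_j>\ell\}+\Phi(\zeta_j)+\mathcal E(\zeta_j).$$
We show that each term contributes at most $Cn\Gamma(\Sigma+\ell^{1+\theta})$ to $F(n)^2$.

*First term.* By (14),
$$\mathbb E[U_1;Z_1\le\ell]\le\pi(Z\le\ell)/\nu\le C\theta\Gamma\ell^\theta.$$
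By the Markov property and Lemma 8(a), the partial sums have second moment at most $n\mathbb EU_1^2+2n\cdot C\theta\Gamma\ell^\theta\cdot C\ell/\theta$. Lemma 7 completes the bound.

*Second term.* These are martingale differences, so the contribution is at most $n\mathbb EU_1^2$.

*Third term.* Let $\chi=e^{-\eta Z}$ with $\eta>0$. Convexity gives $\mathcal L\chi\ge-\theta\eta\chi$. By stationarity, Dynkin's formula and (14), for $j\le n$,
$$\mathbb E\big(\chi(\zeta_j)-\chi(\zeta_1)\big)^2=-2\,\mathbb E\Big[\chi(\zeta_1)\int_{t_1}^{t_j}\mathcal L\chi\,dt\Big]\le\frac{2n\theta\eta\,m_0(\eta)}\nu\le\frac{Cn\,\eta(\eta\wedge1)^{-\theta}}{K^{1+\theta}}.$$
Now $\Phi=a^{-1}\int_0^\infty e^{-\eta\ell}e^{-\eta Z}d\eta$. Since $\Theta<3$, Minkowski's inequality yields
$$\|\Phi(\zeta_j)-\Phi(\zeta_1)\|_2^2\le CnK^{-1-\theta}\ell^{\theta-3}.$$
After removing the trend $j\Phi(\zeta_1)$, the contribution is at most $n^2$ times this, as required.

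*Fourth term.* Suppose that $A\le3N/4$. Since $E_x\int_0^U\lambda(X_t)dt=1$, Lemma 6 gives
$$|\lambda m-1|\le CE_x[JU]\le\frac C{\theta(1+Z)}.$$
On $\{Z>\ell\}$ write $\mathcal E=\Phi\,(a(Z+\ell)m-1)$ and use (8). On $\{Z\le\ell\}$ we have $\mathcal E=-\Phi$. In both cases
$$\mathcal E^2\le C\theta^{-2}\,\frac{\ell^2+(g_*\cdot x)^2}{(Z+\ell)^4}\,(1+Z/K)^4.$$
For all states $\mathcal E^2\le C\theta^{-2}$. Thus (15) and Lemma 5 give
$$\mathbb E\,\mathcal E(\zeta_1)^2\le C\Gamma\Big[L^{-7}+\sum_{k=1,2,4,\dots}k^{1+\theta}e^{-ck/K}\frac{\ell^2+k}{(k+\ell)^4}\Big]\le C\Gamma\big[\ell^{\theta-1}+\Sigma/n\big],$$
where we used $k\le\ell^2+k^2/\ell^2$. Multiplying by $n^2$ finishes the upper bound.

### Loss of memory after $K^2$ avalanches

Let $\psi$ solve the Poisson equation $\psi(x)-E_x\psi(\zeta_2)=m(x)-\mu$ of the finite chain $(\zeta_j)$. Then
$$\mathcal M_j=T_j-j\mu+\psi(\zeta_{j+1})-\psi(\zeta_1)$$
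is a martingale. Put $\omega=\max\psi-\min\psi$.

**Lemma 9.** $\omega\le CK/\theta$.

*Proof.* Let $\sigma$ be a stopping time such that the expected number of marks in $(0,\sigma]$ is $O(K^2)$. We first show that
$$|\psi(x)-E_x\psi(X_\sigma)|\le CK/\theta. \tag{16}$$
Let $j^*$ be the index of the first mark following the first spike after $\sigma$. Then $E_xj^*=O(K^2)$. Optional stopping and the strong Markov property give
$$\psi(x)=E_x\Big[\sum_{j<j^*}(U_j-\mu)+\psi(X_\sigma)-m(X_\sigma)+\mu\Big].$$
Divide the sum into blocks of $\lceil K^2\rceil$ terms. The expected number of blocks begun is $O(1)$, and by Lemma 8(a) each contributes $O(K/\theta)$ in conditional mean. Since $m\le C/\theta$, this proves (16).

Next we check that the hitting time $\sigma$ of $\{Z\le K\}$ is such a stopping time, from any state. By (5),
$$E_x\int_0^\sigma Z^{-p_0-1}dt\le CK^{-p_0}. \tag{17}$$
By (12) and (17), the expected number of marks with $A\le N/2$ is at most $CE_x\int_0^\sigma Ze^{-cZ/K}dt\le CK^2$. Every other mark is preceded by a separate interval of length $\delta$ spent in $\{A>N/2\}$. By (3), (4) and (17),
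$$cN^{p_0}E_x\int_0^\sigma\mathbf 1\{A>N/2\}\,dt\le CN^{p_0}+CL^{2p_0}\le CN^{p_0}.$$
These marks therefore number at most $C/\delta\le CK$ on average.

Finally, let $Z(x)\le K$. Couple copies $X\ge X'$, started from $x$ and $\mathbf 0$, by the basic monotone coupling, and put $V=v\cdot(X-X')$. Since $f$ is 1-Lipschitz, a discrepancy appears at $i$ at rate at most $(W(X-X'))_i$. Each disappears at rate at least 1. Hence $V$ is a supermartingale, and by concavity $\sqrt V$ has drift at most $-cV^{-1/2}$ while $V>0$.

It follows that $V$ reaches $8K$ with probability at most $1/8$, and leaves $(0,8K)$ in expected time at most $CK$. So at a fixed time $t=CK$ the copies agree with probability at least $3/4$. There are at most $t/\delta\le CK^2$ marks in $(0,t]$, so (16) applies to both copies at time $t$.

Combining the two applications of (16) gives $|\psi(x)-\psi(\mathbf 0)|\le CK/\theta+\omega/4$ for every $x$. Thus $\omega\le CK/\theta+\omega/2$. ∎

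Let $\varsigma^2$ be the stationary variance of an increment of $\mathcal M$. Then
$$|F(n)-\varsigma\gamma_n|\le\omega\le CK/\theta.$$
The upper bound already proved, at $n=\lfloor K^2\rfloor$, gives $\varsigma\le C/\theta$.

Conversely, take $j=\lfloor C_1K^2\rfloor$. Lemmas 7 and 8, with $\ell=K$ and $M$ large, show that $\mathcal M_j\ge MK/\theta-j\mu-\omega\ge K/\theta$ with probability at least $c$. As $\mathbb E\mathcal M_j^2=j\varsigma^2$, we obtain $\varsigma\ge c/\theta$.

Since $\Sigma\le K^{1+\theta}$, this proves the upper bound for all $n\ge K^2$. It also proves the lower bound for $n\ge C_2K^2$, with a suitable $C_2$.

### The lower bound for $n\le C_2K^2$

Condition on the sequence of states visited and on the positions of the marks in that sequence. The $U_j$ are then independent. Each is a sum of independent exponential holding times, one for each state visited between the mark and the next spike.

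The conditional variance of $U_j$ is at least $c(1+Z_j)^{-2}$. It is at least $c\theta^{-2}$ if that silence visits $\mathbf 0$, which happens with probability at least $c\,\mathbb P(Z_j\le2k_0)$. By Lemma 7, summed over dyadic $k$,
$$F(n)^2\ge c\gamma_n^2K^{-1-\theta}(\Sigma+\theta^{-2})\ge cn\Gamma\Sigma.$$
The last step uses $\Sigma\asymp1$ for $\theta\le1/2$. Since $\Sigma\ge1$, this also settles all bounded $n$.

For the remaining $n$ put $\ell=\min\{K,\sqrt{n/(8C_1)}\}$, so that $\ell\asymp\sqrt n$ and $\ell\ge2k_0$. Let $j_1=\lceil n/4\rceil$, $j_2=\lceil n/2\rceil$ and $d=\ell/\theta$. By Lemmas 7 and 8 and the Markov property, there is $C_3$, independent of $M$, such that
$$T_{j_2}-T_{j_1}\ge Md\quad\text{and}\quad T_n-T_{j_2}\le C_3d$$
with probability at least $c_M(\ell/K)^{1+\theta}$.

On this event, suppose that an affine sequence lies within root mean square distance $d$ of $(T_j)$. Comparison on $[j_2,n]$ shows that it stays within $C(C_3+2)d$ of $T_{j_2}$ on all of $[1,n]$. But $T_j\le T_{j_2}-Md$ for $j\le j_1$, which is a contradiction for large $M$. Therefore
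$$F(n)^2\ge c\,d^2(\ell/K)^{1+\theta}\ge cn\Gamma n^{(1+\theta)/2}.$$
This completes the proof of Theorem 2. ∎

## Appendix 4: Proof of Theorem 3

Define the *rank* of a spike as its position counted from the end of its avalanche. Let $p_s(y)$ be the probability that, after a spike leading to state $y$, one of the next $s$ inter-spike intervals exceeds $\delta$. Counting spikes of rank at most $s$ gives
$$\nu\,\mathbb E[S\wedge s]=E_\pi\sum_ib_i(x)\,p_s(x+e_i). \tag{18}$$

### Part (a)

Let $\ell=\sqrt s+C_4K\log2s$ with $C_4$ large. We claim that
$$\mathbb E[S\wedge s]\le C\big((\ell\wedge L)/K\big)^{1+\theta}, \tag{19}$$
which implies (a). For $\ell\ge L$ this is Proposition 1, so let $\ell<L$.

Put $\phi(r)=(1+L\phi_0(r/L)/\ell)^{-10}$. This function is nonincreasing and constant beyond $2L$, with $|\phi'|\le C\phi/\ell$ and $|\phi''|\le C\phi/\ell^2$. By (3), $\mathcal L\phi(Z)\le C\lambda\phi(Z)/\ell^2$. If $\mathcal N_t$ counts spikes, then $\phi(Z(X_t))(1-C'/\ell^2)^{\mathcal N_t}$ is therefore a supermartingale for a suitable $C'$.

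Suppose that $r=Z(y)\wedge L\ge\ell$. Since $s\le\ell^2$, the probability that $Z$ falls below $\sqrt{r\ell}$ within $s$ spikes is at most $C(\ell/r)^5$. By Lemma 6, the probability that one of the $s$ intervals starts at or above that level and exceeds $\delta$ is at most
$$Cs\,e^{-c\sqrt{r\ell}/K}\le C(2s)^{-\sqrt{r/\ell}}\le C(\ell/r)^5.$$
So $p_s(y)\le C(\ell/r)^5$. By Lemma 5 the right side of (18) is at most $C\theta\ell^{1+\theta}L^{-\theta}$, which proves (19).

### Part (b)

We show that, for a constant $M$, spikes with rank in $(s,Ms]$ occur at rate at least $c\nu$. Their rate is at most $\nu Ms\,\mathbb P(S\ge s)$, so this suffices.

Put $k=(\log s+M_0)/(a\delta)$, with $M_0$ large. The constant $c$ in the hypotheses of (b) is chosen last. We may thus assume that $K$ is large, $\delta\asymp1/K$, $k/K$ is large, $k\le K^{5/4}$, $k/L$ is small and $Ms\le K^2$.

*Many spikes occur near level $k$.* Choose $\phi$ with $0\le\phi'\le1$ and $|\phi''|\le C/K$, such that $\phi'=1$ on $[0,k]$ and $\phi'=0$ beyond $k+K$. From $E_\pi\mathcal L\phi(Z)=0$, (3) and Lemma 5,
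$$\frac CKE_\pi[\bar Z;|Z-k|\le2K]\ge\theta\pi(Z\le k)-E_\pi[D;Z\le2k]\ge c\theta(k/L)^\theta.$$

Let $\Psi=\Psi_{g_*}+\Psi_{B^Tg_*}$. Integrating the derivative of $(g_*^Te^{tB}x)^2$ over $t$ shows that $(g_*\cdot x)^2\le\Psi$. Applying Lemma 5 under the integral defining $\Psi$, and then Markov's inequality, gives
$$E_\pi[\bar Z;Z\le2k,\ \Psi>K^2]\le C(k/K)^2\theta(k/L)^\theta\le C\sqrt K\,\theta(k/L)^\theta.$$
Put $\Xi=(Z-k)^2+\Psi$. Spikes from $\{\Xi\le5K^2\}$ therefore occur at rate at least $c\theta K(k/L)^\theta\ge c\nu$. After such a spike, $\Xi\le6K^2$.

*Such a spike often has rank in $(s,Ms]$.* By (9), $\mathcal L\Xi\le C\lambda$ on $\{k/2\le Z\le2k\}$. Optional stopping gives a constant $C_5$, independent of $M_0$, such that $\Xi\le C_5K^2$ throughout the next $\lfloor K^2\rfloor$ spikes with probability at least $7/8$. Here $M_0$ is taken large enough for this region to lie within $\{k/2\le Z\le2k\}$.

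In this region $\lambda=ak+O(K)$ by (8), and $A\delta^2\le1$. In (13) with $t=\delta$, the integral differs from $\lambda(x)\delta$ by at most $C\delta$ times a binomial variable of mean at most $A\delta$. Consequently
$$P_x(U>\delta)\asymp e^{-\lambda(x)\delta}\asymp e^{-M_0}/s,$$
with constants independent of $M_0$. Fix $M_0$ so that this probability lies between $c'/s$ and $1/(8s)$. Then fix an integer $M$ with $e^{-c'M}\le1/4$. The rank lies in $(s,Ms]$ with probability at least $1-\frac18-\frac18-\frac14=\frac12$.

### Part (c)

In the stated range $\log2s\le C\sqrt s/K$, so the upper bound follows from (a).

For the lower bound apply (7) to $\phi(r)=r^\gamma$, with $\gamma=(1-\theta_0)/2$. There is a constant $k_1$ such that, for $Z\ge k_1/2$,
$$\hat\phi\asymp Z^\gamma,\qquad \mathcal L\hat\phi=\gamma(\gamma-1+\theta-D)Z^{\gamma-1}+O\big((1+D)Z^{\gamma-2}\big)\le-cZ^{\gamma-1}.$$
Start from $Z\le\ell$ and stop when $Z$ leaves $(k_1,M\ell)$. The upper exit has probability at most $CM^{-\gamma}$, which is at most $1/4$ for large $M$. Also $E\int Z^{\gamma-1}dt\le C\ell^\gamma$, so the expected number of spikes is at most $CM^2\ell^2$.

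Take $\ell=c\sqrt s$ with $c$ small. With probability at least $1/2$ the process reaches $\{Z\le k_1\}$ within $s/2$ spikes. The next spike then begins an IAI with probability at least $c$. Thus $p_s(y)\ge c$ when $Z(y)\le c\sqrt s$. By (18) and Lemma 5,
$$\mathbb E[S\wedge s]\ge c(\sqrt s/K)^{1+\theta}\qquad(C\le s\le L^2).$$
Combining this with (19), for a large integer $M'$ and $CK^2\log^2(2K)\le s\le L^2/M'$,
$$M's\,\mathbb P(S\ge s)\ge\mathbb E[S\wedge M's]-\mathbb E[S\wedge s]\ge\big(c\sqrt{M'}-C\big)(\sqrt s/K)^{1+\theta}.$$
This is the required lower bound. ∎
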